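\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}

\title{Row Differences can Simplify the Set Complement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Set Complement Task, a model has to spread its prediction evenly over the tokens it has not seen. Zs\'amboki et al.\ proved dimension bounds and a length generalization guarantee for minimal transformers with constant attention on this task. We give a short proof of their theorem that needs no auxiliary lemma, normal form, or induction. Each dimension bound comes from the sign of one scalar product. Length generalization comes from writing every output in terms of outputs at lengths 1 and 2. We also observe that the original balance condition for length generalization contradicts the other hypotheses. Our proof does not use this contradiction: it reaches the same conclusion under a weaker condition, which the known hardcoded solution satisfies, and under which the conclusion is sharp.
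\end{abstract}

\section{Introduction}

When does correct behavior on short inputs force a transformer to be correct on long ones? \citet{zsamboki2025} study this question on the Set Complement Task, which we recall in Subsection~\ref{subsection:task}. Their main theorem (Theorem 4.2 there) concerns single-layer models with constant attention and a vocabulary of $v$ tokens. It has three parts. Solving the task at length 1 requires embedding dimension at least $v-1$. Solving it at length 2 as well requires value dimension at least $v-1$. Under a further balance condition, the model then solves the task at every length $s$, with precision proportional to $1/s$.

Our contribution is a simpler proof of all three parts, which we state as Theorem~\ref{theorem:main}. The original proof begins with a rank lemma for matrices of the form $\mathbf 1\mathbf p^T+\mathbf q\mathbf 1^T+\operatorname{diag}(\mathbf w)$ with $\mathbf w$ negative. It then derives this form for two matrices of the model from entrywise constraints. Finally, it carries three families of constraints through an induction on the length.

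All three steps can be dropped. The first bound follows from looking at a single output. For the other two parts, note that prepending a token $u$ to the input $(t)$ changes the output by half the difference of two rows of the displacement matrix. The signs in one such difference give the second bound, and a sum of such differences gives the output at any length.

The statement also needs a repair. In Subsection~\ref{subsection:balance}, we show that no model satisfies all the hypotheses of the original third part. We therefore prove that part under a weaker balance condition, and we show by examples that this condition can be met and that its constant is optimal.

\section{Related Work}

\emph{The Set Complement Task}, the model, the notion of precision, and the theorem are due to \citet{zsamboki2025}. Theirs is the only earlier proof we know of, and we owe it two ideas. The first is to bound a rank by proving injectivity on the vectors with coordinate sum zero, as in their Lemma A.1. The second appears in their induction step for the last token, which adds an inequality at length 2 and subtracts one at length 1. Our Equation~\eqref{equation:long from short} is a closed vector form of that step, and it treats all tokens at once.

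\emph{Length Generalization} guarantees for much wider classes of transformers were obtained by \citet{huang2025} and made quantitative by \citet{izzo2025}. The latter work approximates the output on a long input by the output on a shorter one. With constant attention, an exact affine relation between outputs is available instead. The loss of a factor $1/s$ in that relation is an instance of attention dispersion \citep{hahn2020,velickovic2025}.

\emph{Lower Bounds from Simple Inputs} have a long history. The linear relation among four outputs in Proposition~\ref{proposition:empty} is of the same kind as the one that keeps a linear threshold function from computing XOR \citep{minsky1969}; see \citet{hsu2026} for such obstructions in attention layers. Letting a supposed kernel vector select the rows to be tested is a classical device, familiar from the nonsingularity of strictly diagonally dominant matrices \citep{taussky1949}. Our proofs invoke no result from any of these works.

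\section{Preliminaries}

We follow the setting of \citet{zsamboki2025}.

\subsection{The Set Complement Task}\label{subsection:task}

The \emph{vocabulary} is $\mathbb V=\{1,\dotsc,v\}$, where $v\ge2$. An \emph{input} of length $s$ is a sequence $\mathbf t=(t_1,\dotsc,t_s)$ of distinct tokens, where $1\le s<v$. A token is \emph{present} if it occurs in $\mathbf t$, and \emph{absent} otherwise. The target is the uniform distribution on the absent tokens.

\subsection{Minimal Transformers}

A minimal transformer has one attention layer with one head, and no feedforward block, normalization, or positional encoding. Let $d$ be its \emph{embedding dimension} and $d_v$ its \emph{value dimension}. Its embedding, unembedding, value, and output matrices
\[
\mathbf E\in\mathbb R^{v\times d},\quad
\mathbf U\in\mathbb R^{d\times v},\quad
\mathbf W_V\in\mathbb R^{d\times d_v},\quad
\mathbf W_O\in\mathbb R^{d_v\times d}
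\]
determine the \emph{bias matrix} $\mathbf B=\mathbf E\mathbf U$ and the \emph{displacement matrix} $\mathbf D=\mathbf E\mathbf W_V\mathbf W_O\mathbf U$. These factorizations give
\begin{equation}\label{equation:dimensions}
d\ge\rank(\mathbf B+\mathbf D),\qquad d_v\ge\rank\mathbf D.
\end{equation}
Write $\mathbf B_t$ and $\mathbf D_t$ for the rows indexed by the token $t$. With \emph{constant attention}, all positions get the same weight, so the vector of next token logits is
\begin{equation}\label{equation:model}
f(\mathbf t)=\mathbf B_{t_s}+\frac1s\sum_{i=1}^s\mathbf D_{t_i}.
\end{equation}
We abbreviate the outputs on the inputs $(t)$ and $(u,t)$ to $f(t)$ and $f(u,t)$.

\section{Theoretical Analysis}

If all tokens absent from $\mathbf t$ receive the same logit $c$, we define the \emph{margin vector}
\[
m(\mathbf t)=c\mathbf 1-f(\mathbf t).
\]
It is zero at the absent tokens. For $C>0$ and $1\le s<v$, the model \emph{has precision $C$ at length $s$} if, on every input of length $s$, the absent tokens receive the same logit and every present token has margin greater than $C$. In particular, precision at length 2 presupposes $v\ge3$.

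\subsection{A Family of Hardcoded Models}

The following models will show that the theorem is sharp. The case $\beta=1$, $\delta=vC$ is Example 4.1 of \citet{zsamboki2025}.

\begin{example}\label{example:family}
Let $\beta\ne0$ and $\delta>0$. Take $d=d_v=v-1$, constant attention, and
\[
\mathbf E=(\mathbf I\,|\,{-\mathbf 1})^T,\quad
\mathbf U=\beta(-\mathbf I\,|\,\mathbf 0),\quad
\mathbf W_V=(\delta/\beta)\mathbf I,\quad
\mathbf W_O=\mathbf I.
\]
Up to adding multiples of $\mathbf 1$, we have $\mathbf B_t=-\beta\mathbf e_t$ and $\mathbf D_t=-\delta\mathbf e_t$, where $\mathbf e_t$ is the $t$-th standard basis vector. So on an input of length $s$, the absent tokens receive the same logit, the last token has margin $\beta+\delta/s$, and each earlier token has margin $\delta/s$.
\end{example}

\subsection{Dimension Bounds and Length Generalization}

\begin{theorem}\label{theorem:main}
Let $f$ be a minimal transformer with constant attention, and let $C>0$.

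(a) If $f$ has precision $C$ at length 1, then $\rank(\mathbf B+\mathbf D)\ge v-1$, and hence $d\ge v-1$.

(b) If $f$ has precision $C$ at lengths 1 and 2, then $\rank\mathbf D\ge v-1$, and hence $d_v\ge v-1$.

(c) Let $f$ have precision $C$ at lengths 1 and 2, and satisfy either of the balance conditions
\begin{align}
m(t)_t&<2C&&\text{for all tokens }t,\label{equation:original balance}\\
m(t)_t&\le2\,m(u,t)_t&&\text{for all distinct tokens }t,u.\label{equation:weak balance}
\end{align}
Then $f$ has precision $2C/s$ at every length $3\le s<v$.
\end{theorem}

The proof is in Appendix~\ref{appendix:main}. Since $m(t)_t=f(t)_u-f(t)_t$ for every $u\ne t$, the version with Condition~\eqref{equation:original balance} is exactly Theorem 4.2 of \citet{zsamboki2025}. Condition~\eqref{equation:weak balance} is our addition.

\subsection{The Weaker Balance Condition can be Met}\label{subsection:balance}

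The reason for adding Condition~\eqref{equation:weak balance} is the following fact, proved in Appendix~\ref{appendix:empty}.

\begin{proposition}\label{proposition:empty}
If a minimal transformer with constant attention has precision $C$ at lengths 1 and 2, then $m(t)_t>2C$ for every token $t$. Thus it violates Condition~\eqref{equation:original balance}.
\end{proposition}

In contrast, Example~\ref{example:family} satisfies Condition~\eqref{equation:weak balance} whenever $\beta>0$, since the condition then reads $\beta+\delta\le2\beta+\delta$. If also $\delta>2C$, then all hypotheses of part (c) hold. This includes the original hardcoded solution for every $v\ge3$. These models attain both dimension bounds. Their smallest margin at length $s\ge2$ is $\delta/s$, and $\delta$ can be arbitrarily close to $2C$, so the precision $2C/s$ cannot be improved.

Some balance condition is necessary. Given $3\le s<v$, take $\beta=-3C$ and $\delta=3sC$. The margin at length 1 is $3(s-1)C$, and those at length 2 are $3sC/2$ and $3(s-2)C/2$. All three exceed $C$, yet at length $s$ the last token has margin zero. For this model,
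\[
\frac{m(t)_t}{m(u,t)_t}=\frac{2(s-1)}{s-2},
\]
which tends to 2 as $s$ grows. Therefore, the factor 2 in Condition~\eqref{equation:weak balance} is the largest that works for all vocabulary sizes.

\section{Conclusion}

Under constant attention, the outputs at lengths 1 and 2 reveal the row differences of the displacement matrix. Working with these differences directly shortens the proof of the Set Complement theorem to two sign checks and one summation. It also shows which balance condition the argument needs, and so turns the length generalization statement into a sharp one that applies to actual models.

\appendix

\section{Proof of Theorem~\ref{theorem:main}}\label{appendix:main}

\begin{proof}
For (a) and (b), it suffices by \eqref{equation:dimensions} to show that the matrix in question is injective on the $(v-1)$-dimensional space of vectors with coordinate sum zero. Let $\mathbf x\ne\mathbf 0$ be such a vector, and choose tokens $t,u$ with $x_t>0>x_u$. Subtracting a multiple of $\mathbf 1$ from a vector does not change its scalar product with $\mathbf x$.

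\medskip
(a) Row $t$ of $\mathbf B+\mathbf D$ is $f(t)$, and $f(t)\cdot\mathbf x=-m(t)_t\,x_t<0$. Hence $(\mathbf B+\mathbf D)\mathbf x\ne\mathbf 0$.

\medskip
(b) Equation~\eqref{equation:model} gives, for these or any other two distinct tokens,
\begin{equation}\label{equation:row difference}
\mathbf D_u-\mathbf D_t=2f(u,t)-2f(t).
\end{equation}
Call this vector $\mathbf z$. Both $f(u,t)$ and $f(t)$ are constant on the nonempty set $\mathbb V\setminus\{t,u\}$, so $\mathbf z$ has a constant value $c$ there. The token $u$ is present in $(u,t)$ and absent from $(t)$, so $z_u<c$. Exchanging $t$ and $u$ negates $\mathbf z$ and $c$, so the same reasoning gives $z_t>c$. Hence
\[
(\mathbf D_u-\mathbf D_t)\cdot\mathbf x=(z_t-c)\,x_t+(z_u-c)\,x_u>0,
\]
and $\mathbf D\mathbf x\ne\mathbf 0$.

\medskip
(c) Margins of present tokens at length 2 exceed $C$, so \eqref{equation:original balance} implies \eqref{equation:weak balance}, and we may assume the latter. Let $\mathbf t$ be an input of length $s$, and now let $t=t_s$. By \eqref{equation:model} and \eqref{equation:row difference},
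\begin{equation}\label{equation:long from short}
s\,f(\mathbf t)=s\,f(t)+\sum_{i<s}(\mathbf D_{t_i}-\mathbf D_t)
=2\sum_{i<s}f(t_i,t)-(s-2)f(t).
\end{equation}
Each output on the right is constant on the tokens absent from $\mathbf t$, so $f(\mathbf t)$ is too. Subtracting each output from its constant, we may replace $f$ by $m$ at both ends of \eqref{equation:long from short}. At an earlier token $t_j$, $j<s$, only one term on the right is nonzero:
\[
s\,m(\mathbf t)_{t_j}=2\,m(t_j,t)_{t_j}>2C.
\]
At the last token, Condition~\eqref{equation:weak balance} gives
\[
s\,m(\mathbf t)_t=2\,m(t_1,t)_t+\sum_{i=2}^{s-1}\bigl(2\,m(t_i,t)_t-m(t)_t\bigr)\ge2\,m(t_1,t)_t>2C.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{proposition:empty}}\label{appendix:empty}

\begin{proof}
Take distinct tokens $t,u,w$. By \eqref{equation:model}, we have $f(t)+f(u)=f(u,t)+f(t,u)$. Subtract coordinate $t$ of this equation from coordinate $w$. Since $m(u)_t=0$, the result is
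\[
m(t)_t=m(u,t)_t+m(t,u)_t>2C.\qedhere
\]
\end{proof}

\end{document}
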